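# The Price of Staleness in Communication-Computation Parallel Block Coordinate Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated block coordinate descent trains one of $B$ parameter blocks per round. ParaBlock (Wang, Cao and Chen) hides its communication time by letting clients continue before the averaged update arrives. The published guarantee allows one round of staleness and controls only the gradient of the active block. Under the same assumptions, we bound the full gradient for every staleness $\tau$ and show that the cost of staleness depends sharply on the block schedule. Data heterogeneity enters with coefficient $\tau/B+\tau^2/B^2$ under uniform sampling, and with coefficient $\log^2(2\tau)$ under the cyclic order when $\tau<B/2$. We prove matching lower bounds for these coefficients and for their counterparts for gradient noise. No schedule drawn independently of the problem has smaller coefficients than uniform sampling. We also show that the published bound omits a necessary heterogeneity term, and that damping the provisional local update removes heterogeneity from the rate.

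## 1 Introduction

In federated learning (FL) [1], clients train a common model while their data stay local. For large models, both memory and bandwidth favor updating a single block of parameters in each round. Even one block can take a long time to transmit. Wang, Cao and Chen [2] therefore proposed ParaBlock, in which a client provisionally applies its own update, starts on the next block, and substitutes the average when it arrives.

Their main theorem gives an $\mathcal O(1/\sqrt T)$ rate over $T$ rounds, but leaves three questions open. It measures only the active block, so it does not by itself imply stationarity. It covers one round of staleness, although slow links require more. It also treats all block schedules alike, whereas the experiments in [2] distinguish them.

This paper addresses all three questions. Its contributions are the following.

- **Convergence at every staleness.** Theorem 5.3 bounds the active-block gradient for arbitrary schedules, and the full gradient for uniform sampling and for permutation sweeps.
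- **Matching lower bounds.** Theorem 5.5 shows that the coefficients in Table 1 are sharp in the stated ranges. Together the two theorems determine, up to absolute constants, the optimally tuned rate of ParaBlock under uniform sampling for $\tau\le B$ and under the cyclic order for $\tau<B/2$. Already at $\tau=1$, the staleness coefficients of the two schedules differ by a factor of order $B$.
- **A correction and a remedy.** A two-dimensional example refutes Theorem 5.3 of [2] as stated, although its $\mathcal O(1/\sqrt T)$ conclusion survives. Changing one scalar in the algorithm gives a rate with no heterogeneity term, in which staleness up to $B$ costs only a constant factor.

**Table 1.** Staleness adds a term of order $\gamma^2L^2(\lambda^2\sigma_g^2+\mu^2\bar\sigma^2/K)$ to the mean squared gradient norm. Here $\gamma$ is the effective step size, $L$ the smoothness constant, $K$ the number of local steps, $\sigma_g^2$ the heterogeneity and $\bar\sigma^2$ the noise level.

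| Schedule | Order of $\lambda^2$ | Order of $\mu^2$ | Matching lower bound |
|---|---|---|---|
| Uniform | $\tau/B+\tau^2/B^2$ | $\tau/B$ | All $\tau$ |
| Cyclic | $\log^2(2\tau)+\tau^2/B^2$ | $\log^2(2\tau)+\tau/B$ | $\mu$: all $\tau$. $\lambda$: $\tau<B/2$ or $\tau\ge B\log B$ |

## 2 Related Works

**Block coordinate methods for FL.** The closest work is [2]. FedBCGD [3] reduces communication by uploading blocks. ParaBlock++ [4] carries the overlap idea to hierarchical networks, and for non-convex objectives it states that the gradient norm vanishes. We know of no earlier matching bounds for the joint effect of blocks, staleness and heterogeneity.

**Overlapping communication and computation.** Full-model methods include CoCoD-SGD [5], Overlap-Local-SGD [6] and delayed gradient averaging [7]. The last of these already replaces a local update by the average after a general delay. LOSCAR-SGD [8] combines overlap with sparse averaging for homogeneous data. Stich and Karimireddy [9] show that delay affects only the lower-order term of SGD. The use of independent block sampling to weaken the effect of stale information comes from asynchronous coordinate descent [10]. A large global learning rate is used to suppress local drift in [11].

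**Block schedules.** Uniform sampling relates partial gradients to the full gradient in expectation [12]. Cyclic analyses [13, 14] can lose a polynomial factor in $B$. Sun and Hong [15] reduce this loss to a polylogarithmic one for quadratics through triangular truncation. Sun and Ye [16] separate cyclic from randomized coordinate descent on quadratics. The polynomial separation proved here has a different cause, namely the disagreement between clients.

**Proof techniques.** Our dyadic decomposition is the classical Rademacher–Menshov argument. That argument and the Hilbert kernel also give the two sides of the triangular truncation theorem [17]. Our lower bounds borrow opposing linear client losses from [11], and noise in fresh orthogonal directions from Drori and Shamir [18]. They also use the extension theorem of Azagra, Le Gruyer and Mudarra [19].

## 3 Preliminaries and Motivations

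There are $N$ clients, and the objective is
$$\min_{\theta\in\mathbb R^d} f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f(\theta_0)-\inf f\le\mathcal F .$$
The coordinates are partitioned into $B$ blocks. We write $P_b$ for the orthogonal projection onto block $b$, and $\nabla_bf=P_b\nabla f$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Local block training.** In round $t$ a block $b_t$ is selected, and we abbreviate $P_t=P_{b_t}$. Client $i$ starts from its local model $\theta^i_{t,0}=\theta^i_t$ and computes
$$\theta^i_{t,k+1}=\theta^i_{t,k}-\eta_lP_t\,g_i(\theta^i_{t,k};\xi^i_{t,k}),\qquad 0\le k<K .$$
Here $g_i$ is a stochastic gradient, and the samples are fresh and independent. We call the points $\theta^i_{t,k}$ with $k<K$ the *query points* of round $t$. The local and averaged updates are $\Delta^i_t=\theta^i_{t,K}-\theta^i_t$ and $\Delta_t=\frac1N\sum_i\Delta^i_t$.

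**Why the schedule matters.** While an average is in transit, clients evaluate gradients at different points. Only the component of the resulting error in block $b_t$ affects the next update. A fresh uniform block receives, on average, a fraction $1/B$ of the squared error. If the next block is predictable, the objective can direct the error into it.

## 4 ParaBlock with General Staleness

Let each average arrive $\tau\ge1$ rounds late. Let $\eta>0$ be the global learning rate, and fix a weight $\alpha\in[0,1]$. Updates with negative indices are zero.

**Algorithm 1.** Set $\theta_0^i=\theta_0$. For $t=0,\dots,T-1$:

1. Client $i$ computes $\Delta_t^i$. In parallel it communicates earlier updates and receives $\Delta_{t-\tau}$.
2. Client $i$ sets $\theta^i_{t+1}=\theta^i_t+\alpha\eta\Delta^i_t+\eta(\Delta_{t-\tau}-\alpha\Delta^i_{t-\tau})$.
3. Once $\Delta_t$ is available, the server forms $\theta_{t+1}=\theta_t+\eta\Delta_t$.

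The case $\alpha=\tau=1$ is the recursion analyzed in [2]. We use the name *ParaBlock* whenever $\alpha=1$. We call the choice $\alpha=1/\eta$, with $\eta\ge1$, *damped ParaBlock*. It needs the same messages and memory.

**Relation between local and global models.** With $\theta_t=\theta_0$ for $t<0$, summing step 2 gives
$$\theta^i_t=\theta_{t-\tau}+\alpha\eta\sum_{r=t-\tau}^{t-1}\Delta^i_r=\theta_t+\eta\sum_{r=t-\tau}^{t-1}(\alpha\Delta^i_r-\Delta_r).\tag{1}$$

## 5 Theoretical Analysis

We use the two assumptions of [2]. The theorems are proved in Appendix A.

**Assumption 5.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.2 (Bounded Variance).** For all $i$ and $\theta$, the estimator $g_i(\theta;\xi)$ has mean $\nabla f_i(\theta)$, and
$$\mathbb E\|g_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2,\qquad \frac1N\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2 .$$

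Let $\sigma_b^2=\sup_{i,\theta}\mathbb E\|P_b(g_i(\theta;\xi)-\nabla f_i(\theta))\|^2$, and let $\bar\sigma^2$ be an upper bound on $\sum_b\sigma_b^2$. This adds no assumption, since $\bar\sigma^2=B\sigma^2$ is always valid. If the noise covariance does not depend on $i$ or $\theta$, then $\bar\sigma^2=\sigma^2$ is valid. Put
$$\gamma=\eta\eta_lK,\quad \beta=\gamma L,\quad \kappa=\frac\tau B,\quad D=\frac{L\mathcal FB}{T},\quad s^2=\frac{\bar\sigma^2}{K},\quad v=\frac{\bar\sigma^2}{NK}.$$
We measure the full and the active-block gradients by
$$\mathcal G=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2,\qquad \mathcal G_{\rm act}=\frac1T\sum_{t<T}\mathbb E\|\nabla_{b_t}f(\theta_t)\|^2 .$$

We consider three kinds of schedule, each with its own constants $\lambda,\mu,\ell$.

- **Arbitrary.** The block $b_t$ may depend on the past. Let $\nu_j$ be a deterministic bound on how often one block occurs in $2^j$ consecutive rounds; $\nu_j=2^j$ is always valid. Set
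$$\lambda=\sum_{j=0}^{\lceil\log_2\tau\rceil}\nu_j,\qquad \mu=\sum_{j=0}^{\lceil\log_2\tau\rceil}\sqrt{\nu_j},\qquad \ell=0.$$
- **Sweeping.** $B$ divides $T$, and every sweep $[mB,(m+1)B)$ visits each block once, in any order. The *cyclic* schedule repeats one fixed order. Use the preceding $\lambda,\mu$ with $\nu_j=2+2^j/B$, so that $\lambda\asymp\log(2\tau)+\kappa$ and $\mu\asymp\log(2\tau)+\sqrt\kappa$. Set $\ell=1+\lceil\log_2B\rceil$.
- **Uniform.** The block $b_t$ is uniform and independent of the past. Set $\lambda=\sqrt\kappa+\kappa$, $\mu=\sqrt\kappa$ and $\ell=0$.

**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold, and suppose that $\eta_lKL\le1/50$ and $\beta(1+\ell+\lambda)\le1/50$. For a sweeping or uniform schedule, Algorithm 1 satisfies*
$$\mathcal G+B\,\mathcal G_{\rm act}\lesssim\frac D\beta+\beta v+\beta^2(\ell^2+\mu^2)v+\alpha^2\beta^2(\lambda^2\sigma_g^2+\mu^2s^2)+\frac{\beta^2}{\eta^2}(\sigma_g^2+s^2).\tag{2}$$
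*For an arbitrary schedule, $B\,\mathcal G_{\rm act}$ obeys the same bound with $(\bar\sigma^2,\sigma_g^2)$ replaced by $(B\sigma^2,B\sigma_g^2)$, so that the factor $B$ cancels.*

**Corollary 5.4.** *Fix $\eta\ge\max\{1,1/\mu\}$. With a suitable $\eta_l$, ParaBlock with uniform sampling satisfies*
$$\mathcal G\lesssim(1+\kappa)D+\sqrt{Dv}+D^{2/3}\big[(\kappa+\kappa^2)\sigma_g^2+\kappa s^2\big]^{1/3},\tag{3}$$
*and ParaBlock with a sweeping schedule satisfies*
$$\mathcal G\lesssim(\ell+\kappa)D+\sqrt{Dv}+D^{2/3}\big[\ell^2v+\lambda^2\sigma_g^2+\mu^2s^2\big]^{1/3}.\tag{4}$$
*Damped ParaBlock with uniform sampling, $\eta^2\ge1+(\sigma_g^2+s^2)/D$ and a suitable $\eta_l$ satisfies*
$$\mathcal G\lesssim\frac{L\mathcal F(B+\tau)}T+\sqrt{\frac{L\mathcal FB\bar\sigma^2}{NKT}}.\tag{5}$$

*Proof.* For (3) and (4), put $\Xi=\ell^2v+\lambda^2\sigma_g^2+\mu^2s^2$. Since $1/\eta\le\mu\le\lambda$ and $v\le s^2$, the right side of (2) is $\lesssim D/\beta+\beta v+\beta^2\Xi$. Take
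$$\beta=\min\Big\{\frac1{50(1+\ell+\lambda)},\ \sqrt{D/v},\ (D/\Xi)^{1/3}\Big\}.$$
This is admissible because $\eta_lKL=\beta/\eta\le\beta$.

For (5), omit the third entry of the minimum. Then $\beta^2\mu^2v\le\beta v$, and the last two terms of (2) are $\lesssim(\sigma_g^2+s^2)/\eta^2\le D$. ∎

Call a schedule *oblivious* if its law does not depend on the problem and it is independent of the gradient noise. A *deterministic* schedule is a fixed sequence of blocks. For a given schedule and learning rates, let $\mathcal W$ be the supremum of $\mathcal G$ over all problems, in any finite dimension, with parameters $B,N,L,\mathcal F,\bar\sigma,\sigma_g$.

**Theorem 5.5.** *Let $\alpha=1$, $N\ge2$, $T\ge4\max\{B,\tau\}$, $\eta\ge1$ and $\eta_l>0$. Then $\mathcal W\gtrsim\min\{L\mathcal F,X\}$ in each of the following cases.*

*(i) The schedule is oblivious, and*
$$X=D+\frac D\beta+\min\{\beta,1\}v+\beta^2\big[(\kappa+\kappa^2)\sigma_g^2+\kappa s^2\big].$$

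*(ii) The schedule is deterministic, $B\ge4$, and*
$$X=\beta^2s^2\log^2(2\tau)+(\beta D+\beta^2v)\log^2B .$$

*(iii) The schedule is cyclic, $\tau<B/2$, and $X=\beta^2\sigma_g^2\log^2(2\tau)$.*

**Corollary 5.6.** *In the setting of Theorem 5.5, suppose that the rate in question is at most $L\mathcal F$.*

*(a) If $\tau\le B$ or $\sigma_g^2\ge L\mathcal F\tau/T$, then no oblivious schedule and no learning rates improve (3) by more than an absolute constant.*

*(b) For the cyclic schedule with $B\ge4$ and $\tau<B/2$, no learning rates improve (4) by more than an absolute constant.*

*Proof.* For every $\beta>0$ and $\Xi\ge0$,
$$\frac D\beta+\beta^2\Xi\ge D^{2/3}\Xi^{1/3},\qquad D+\frac D\beta+\min\{\beta,1\}v\ge\sqrt{Dv},\qquad \frac D\beta+\beta D\log^2B\ge D\log B .$$
In (a), the remaining term $\kappa D$ is at most $D$ if $\tau\le B$. It is at most $D^{2/3}(\kappa^2\sigma_g^2)^{1/3}$ if $\sigma_g^2\ge\kappa D$. ∎

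**Remark 5.7 (The gap between schedules).** Take exact gradients, $\sigma_g>0$ and $\tau<B/2$. As $\varepsilon\to0$, the number of rounds that tuned ParaBlock needs to guarantee $\mathcal G\le\varepsilon^2$ is
$$\Theta\Big(\sqrt{B\tau}\,\frac{L\mathcal F\sigma_g}{\varepsilon^3}\Big)\ \text{(uniform)},\qquad \Theta\Big(B\log(2\tau)\,\frac{L\mathcal F\sigma_g}{\varepsilon^3}\Big)\ \text{(cyclic)}.$$

**Remark 5.8 (Comparison with the published rate).** Corollary 5.4 of [2] states
$$\mathcal G_{\rm act}=\mathcal O\Big(\frac{\mathcal F+\sigma^2}{\sqrt{TKN}}+\frac{N\sigma^2+\sigma_g^2}T\Big).$$
Take its learning rates $\eta=\sqrt{KN}$ and $\eta_l=1/(KL\sqrt T)$, with $\alpha=\tau=1$ and uniform sampling. For large $T$, (2) gives
$$\mathcal G_{\rm act}=\frac{\mathcal G}B\lesssim\frac{L\mathcal F+\bar\sigma^2/B}{\sqrt{TKN}}+\frac{N\bar\sigma^2}{B^2T}+\frac{\sigma_g^2+\bar\sigma^2/K}{BT}+\frac{NK\sigma_g^2}{B^2T}.$$
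With $\bar\sigma^2\le B\sigma^2$, the terms $N\sigma^2/T$ and $\sigma_g^2/T$ are each divided by $B$. The last term has no counterpart in [2], and Theorem 5.5 shows that it is necessary. For damped ParaBlock, (5) gives $\mathcal G_{\rm act}\lesssim L\mathcal F/T+\sqrt{L\mathcal F\sigma^2/(NKT)}$ for every $\tau\le B$.

**Remark 5.9 (A counterexample to the published bound).** For $K=1$ and $\sigma=0$, Theorem 5.3 of [2] asserts that
$$\mathcal G_{\rm act}\le \frac{8\mathcal F}{\gamma T}+(240+3840\gamma^2L^2)\,\eta_l^2L^2\sigma_g^2$$
whenever $\eta_l\le1/(22L)$ and $\gamma\le1/(4L)$. Take $\gamma=1/8$, two scalar blocks visited in the order $u,z,u,z,\dots$, and two clients
$$f_\pm(u,z)=\sin\gamma\,\sin z\pm(u+\sin u\sin z).$$
The assumptions hold with $L=\sigma_g=2$. Starting from the origin, the first round moves the local models to $(\mp\gamma,0)$, and its average update is zero. At those points $\partial_zf_\pm=0$, so the second round has zero updates. The correction then returns both clients to the origin.

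Hence $\theta_t=0$ for all $t$, and $\mathcal G_{\rm act}=\frac12\sin^2\gamma$ for even $T$. The asserted bound tends to zero as $T\to\infty$ and $\eta_l\to0$ with $\gamma$ fixed. The missing term is lost in the proof of Lemma C.2 of [2], where $\nabla_{b_t}f_i$ is replaced by $\nabla_{b_t}f$.

## 6 Conclusion

The cost of staleness in ParaBlock is governed by the block schedule. Uniform sampling makes it a function of $\tau/B$, and no oblivious schedule has smaller staleness coefficients. The cyclic order pays a constant coefficient at $\tau=1$, which then grows only polylogarithmically up to $\tau=B/2$.

The lower bounds concern ParaBlock with constant learning rates, $\eta\ge1$ and the averaged criterion $\mathcal G$. They are not lower bounds for all algorithms. We have not determined the cyclic heterogeneity coefficient for $B/2\le\tau<B\log B$. Nor have we shown that the term $\kappa D$ in (3) is needed when $\tau>B$ and $\sigma_g^2<L\mathcal F\tau/T$.

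## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] Y. Wang, Y. Cao, J. Chen. ParaBlock: Communication-computation parallel block coordinate federated learning for large language models. TMLR, 2026. arXiv:2511.19959.

[3] J. Liu, F. Shang, Y. Liu, H. Liu, Y. Li, Y. Gong. FedBCGD: Communication-efficient accelerated block coordinate gradient descent for federated learning. ACM Multimedia, 2024. arXiv:2603.05116.

[4] K. Wang, C. W. Tan. ParaBlock++: Communication-computation parallel blockwise hierarchical federated learning. arXiv:2611.01040.

[5] S. Shen, L. Xu, J. Liu, X. Liang, Y. Cheng. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. IJCAI, 2019.

[6] J. Wang, H. Liang, G. Joshi. Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD. arXiv:2002.09539.

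[7] L. Zhu, H. Lin, Y. Lu, Y. Lin, S. Han. Delayed gradient averaging: Tolerate the communication latency for federated learning. NeurIPS, 2021.

[8] Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866.

[9] S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

[10] J. Liu, S. J. Wright, C. Ré, V. Bittorf, S. Sridhar. An asynchronous parallel stochastic coordinate descent algorithm. JMLR, 2015.

[11] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[12] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

[13] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim., 2013.

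[14] X. Cai, C. Song, S. J. Wright, J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. arXiv:2212.05088.

[15] R. Sun, M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680.

[16] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

[17] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.

[18] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[19] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018. arXiv:1706.02235. See also their Kirszbraun's theorem via an explicit formula, arXiv:1810.10288.

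## Appendix A. Theoretical Analysis

### A.1 Convergence Analysis

We prove Theorem 5.3. For an arbitrary schedule, read $\bar\sigma^2$ and $\sigma_g^2$ as $B\sigma^2$ and $B\sigma_g^2$, both here and in Lemmas B.2 and B.3.

**Notation.** Write $\eta\Delta^i_t=-\gamma G^i_t$, and split $G^i_t=H^i_t+\zeta^i_t$, where
$$H^i_t=\frac1K\sum_{k<K}P_t\nabla f_i(\theta^i_{t,k}).$$
The averages over clients are $G_t,H_t,\zeta_t$. For a family of random vectors, define the $L^2$ norm
$$[\![X^i_t]\!]^2=\frac B{TN}\sum_{t<T}\sum_{i=1}^N\mathbb E\|X^i_t\|^2 .$$
Let $e^i_t=\nabla f_i(\theta^i_t)-\nabla f_i(\theta_t)$, and put
$$A=[\![P_t\nabla f(\theta_t)]\!],\qquad U=[\![H_t]\!],\qquad V=\max_{k<K}[\![P_t\nabla f_i(\theta^i_{t,k})]\!],$$
$$S=[\![P_te^i_t]\!],\qquad M=\max_{k<K}[\![\theta^i_{t,k}-\theta^i_t]\!],\qquad \mathcal E=S+LM .$$
Then $A^2=B\mathcal G_{\rm act}$ and $[\![H^i_t]\!]\le V$. All these quantities are finite, because gradients grow at most linearly and the noise has bounded variance.

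**Noise.** The projected errors of the individual stochastic gradients are martingale differences. Those of round $t$ have second moment at most $\mathbb E\sigma_{b_t}^2$. For all three kinds of schedule, $\frac BT\sum_t\mathbb E\sigma^2_{b_t}\le\bar\sigma^2$. Therefore
$$[\![\zeta^i_t]\!]\le s,\qquad[\![\zeta_t]\!]\le\sqrt v,\qquad[\![G_t]\!]\le U+\sqrt v .$$
Summing at most $K$ local steps gives, in the same way,
$$LM\le\eta_lKL(V+s)=\frac\beta\eta(V+s).\tag{6}$$

**The total drift.** Smoothness gives $[\![P_t(\nabla f_i(\theta^i_{t,k})-\nabla f_i(\theta_t))]\!]\le\mathcal E$ for each $k$. Averaging over $i$ and $k$,
$$[\![H_t-P_t\nabla f(\theta_t)]\!]\le\mathcal E,\qquad U\le A+\mathcal E.\tag{7}$$
By Lemma B.3 and $2\beta\ell\le1$,
$$V\le A+\sigma_g+2\beta\ell(U+\sqrt v)+\mathcal E\le2(A+\mathcal E)+\sigma_g+2\beta\ell\sqrt v.\tag{8}$$
Lemma B.2 gives
$$S\le2\beta\lambda(U+\alpha V)+2\beta\mu(\sqrt v+\alpha s).\tag{9}$$
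Add (6) and (9), and substitute (7) and (8). This yields $\mathcal E\le(6\beta\lambda+2\beta/\eta)(A+\mathcal E)+Q$, where
$$Q=\Big(2\alpha\beta\lambda+\frac\beta\eta\Big)(\sigma_g+2\beta\ell\sqrt v)+2\beta\mu(\sqrt v+\alpha s)+\frac\beta\eta s .$$
The step-size conditions give $6\beta\lambda+2\beta/\eta\le8/50<1/6$. Hence
$$\mathcal E\le\tfrac15A+\tfrac65Q,\qquad U\le\tfrac65(A+Q).\tag{10}$$
Since $2\alpha\beta\lambda+\beta/\eta\le1$, the quantity $Q^2$ is at most a constant times the sum of the last three terms of (2).

**Descent.** The vector $\zeta_t$ has mean zero given the past and $b_t$. Smoothness therefore gives
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\gamma\,\mathbb E\langle P_t\nabla f(\theta_t),H_t\rangle+\frac{L\gamma^2}2\mathbb E\|G_t\|^2 .$$
Sum over $t$, multiply by $B/(\gamma T)$, and use (7) with Cauchy–Schwarz:
$$A^2\le\frac D\beta+A\mathcal E+\beta(U^2+v).$$
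By (10), $A\mathcal E\le\frac25A^2+\frac95Q^2$ and $U^2\le3(A^2+Q^2)$. Since $\beta\le1/50$, rearranging gives
$$A^2\le\frac{2D}\beta+2\beta v+4Q^2 .$$
This proves the claims about $\mathcal G_{\rm act}$. For sweeping and uniform schedules, Lemma B.3 and (10) give
$$\sqrt{\mathcal G}\le A+\beta\ell(U+\sqrt v)\lesssim A+Q+\beta\ell\sqrt v .$$
This proves (2). ∎

### A.2 Lower Bounds

We prove Theorem 5.5. Since $\mathcal W$ is a supremum, it suffices to prove $\mathcal W\gtrsim\min\{L\mathcal F,X'\}$ separately for each nonzero summand $X'$ of $X$.

**Step 1: the term $D$.** Some block is visited in the first $\lfloor B/2\rfloor$ rounds with probability at most $1/2$. Place a coordinate $x$ in that block. Take exact gradients and $f_i=Lx^2/2$, with $Lx_0^2/2=\mathcal F$. With probability at least $1/2$, the first $\lfloor B/2\rfloor+1$ iterates have squared gradient norm $2L\mathcal F$. Thus $\mathcal W\ge D/2$.

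**Step 2: the term $\min\{\beta,1\}v$.** Use the same function, and add $\mathcal N(0,\bar\sigma^2)$ noise to the derivative in $x$. By (1), the local models average to the global model. Put $a=1-\eta_lL$. Each visit to the block multiplies the global coordinate by $\varrho$ and adds independent centered noise of variance $\varsigma^2$, where
$$1-\varrho=\eta(1-a^K)=\eta\eta_lL\sum_{k<K}a^k,\qquad\varsigma^2=\frac{\eta^2\eta_l^2\bar\sigma^2}N\sum_{k<K}a^{2k}.$$
Condition on the schedule. If $|\varrho|\ge1$, then $\mathbb Ex_t^2\ge x_0^2$. Otherwise $\mathbb Ex_t^2$ is a convex combination of $x_0^2$ and $\varsigma^2/(1-\varrho^2)$, and there are two cases.

- If $a<0$, then $\eta_lL>1$, so $L^2\varsigma^2\ge v$.
- If $a\ge0$, then $1-\varrho\ge\eta(1-e^{-\beta/\eta})\ge\frac12\min\{\beta,1\}$. Cauchy–Schwarz gives $L^2\varsigma^2\ge v(1-\varrho)^2$, so $L^2\varsigma^2/(1-\varrho^2)\ge v(1-\varrho)/2$.

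In every case $\mathcal W\ge\min\{2L\mathcal F,\frac14\min\{\beta,1\}v\}$.

**Step 3: a clock, and the term $D/\beta$.** From now on all variables start at zero. Let $y\in\mathbb R^B$ have one coordinate in each block, and put $\bar y=\sum_by_b/\sqrt B$. Define $p>0$, $R$ and $\varphi$ by
$$p^2=\tfrac14\min\{L\mathcal F,D/\beta\},\qquad R=\frac{\gamma pT}B,\qquad\varphi(0)=0,\qquad\varphi'(x)=-\Big(p-\frac L2(x-R)_+\Big)_+ .$$
The function $y\mapsto\varphi(\bar y)$ is $L/2$-smooth. Its infimum is $-pR-p^2/L\ge-\mathcal F/2$.

Run ParaBlock on $f_i=\varphi(\bar y)$. By induction, round $t$ increases $y_{b_t}$ by $\gamma p/\sqrt B$, and the iterate $\theta_t$ has $\bar y=Rt/T$. Because $\eta\ge1$, the query points of round $t$ have $\bar y\in[Rt/T,R(t+1)/T]$, where $\varphi$ is linear. Hence $\mathcal W\ge p^2$.

If $D/\beta\ge L\mathcal F$, this proves the whole theorem. We therefore assume $D/\beta<L\mathcal F$. Then $pR=\mathcal F/4$, so $R\ge\frac12\sqrt{\mathcal F/L}$.

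**Step 4: hiding a gradient.** A *base problem* has variables $(u,y)$ and losses
$$f_i=\varphi(\bar y)+\langle c_i,u\rangle,\qquad \sum_ic_i=0,\qquad\|c_i\|\le\sigma_g .$$
Its noise acts only on $u$, depends only on $u$ and the sample, and satisfies $\sum_b\sigma_b^2\le\bar\sigma^2$.

**Lemma A.1.** *Let $\psi(u,y)\in\mathbb R^B$ be 1-Lipschitz. Suppose that, with probability at least $1/2$, the run on a base problem has both of the following properties:*

1. *$\psi_{b_t}=0$ at every query point of every round $t\ge\tau$;*
2. *$\|\psi(\theta_t)\|\ge\epsilon$ for all $t<T$.*

*Then $\mathcal W\gtrsim\min\{L\mathcal F,L^2\epsilon^2\}$.*

*Proof.* Let $\Psi(u,y)$ be the projection of $\frac L4\psi(u,y)$ onto the centered ball of radius
$$\omega(y)=\min\Big\{\frac L4\Big(\bar y-\frac R4\Big)_+,\ \frac{\sqrt{L\mathcal F}}{32}\Big\}.$$
Projection onto a ball is 1-Lipschitz in the point and in the radius, so $\Psi$ is $L/2$-Lipschitz.

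Introduce $z\in\mathbb R^B$, with one coordinate in each block. Lemma B.4 gives an $L/2$-smooth function $q\ge-\mathcal F/1024$ with
$$q(u,y,0)=0,\qquad \nabla q(u,y,0)=(0,0,\Psi(u,y)).$$
Add $q$ to every $f_i$. The new losses are $L$-smooth, and the initial gap is at most $\mathcal F$. The noise and heterogeneity are unchanged.

Couple the new run to the base run through the same schedule and samples, and consider the stated event. At query points of rounds $t<\tau\le T/4$ we have $\omega=0$, so $\Psi=0$. In later rounds, property 1 gives $\Psi_{b_t}=0$. By induction over the steps, $z$ stays zero and $(u,y)$ follows the base run.

For $t\ge T/2$, the lower bound on $R$ gives $\omega=\sqrt{L\mathcal F}/32$ at $\theta_t$. For these $t$ we obtain $\|\nabla f(\theta_t)\|\ge\min\{\sqrt{L\mathcal F}/32,\ L\epsilon/4\}$. ∎

**Step 5: heterogeneity in (i).** Let $u\in\mathbb R^B$ have one coordinate in each block, and use exact gradients. Set $c_i=a_i\sigma_g\mathbf 1/\sqrt B$, where $\sum_ia_i=0$ and $\frac12\le|a_i|\le1$. Such numbers exist for every $N\ge2$: use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $N$ is odd.

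Every global iterate has $u=0$. Put $\delta=\gamma\sigma_g/(2\sqrt B)$, and let $n_b$ count the visits to $b$ in $[t-\tau,t)$. By (1), every query point of a round $t\ge\tau$ satisfies
$$|u_b|\ge\delta n_b\ \text{ for all } b,\qquad u_b=0\ \text{ if } n_b=0\text{ and }b\ne b_t.\tag{11}$$
The integers $n_b$ sum to $\tau$, so $\sum_bn_b^2\ge\max\{\tau,\tau^2/B\}$. Lemma A.1 therefore applies with
$$\psi=\big((\epsilon-\|u\|)_+,0,\dots,0\big),\qquad\epsilon^2=\tfrac14\gamma^2\sigma_g^2\max\{\kappa,\kappa^2\}.$$

**Step 6: noise in (i).** Set $c_i=0$. Let each block of $u$ consist of $KT$ ordered cells, each a copy of $\mathbb R^{d_0}$. In every block, the oracle adds an independent $\mathcal N\big(0,\frac{\bar\sigma^2}{Bd_0}I\big)$ vector in the first cell where $u$ vanishes. It adds nothing if there is no such cell. This oracle is unbiased, and $\sigma_b^2\le\bar\sigma^2/B$.

By (1) and induction, almost surely the $n$-th visit to block $b$ uses cells $(n-1)K+1,\dots,nK$ on every client. Let $w_{b,n}(u)$ be the norm of $u$ on those cells. The map $u\mapsto(w_{b,n}(u))_{b,n}$ is 1-Lipschitz. Write $w_r$ for the entry belonging to the visit made in round $r$.

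Put $\rho=\gamma s/\sqrt B$. The $u$-parts of $\eta\Delta^i_r$ and $\eta\Delta_r$ are isotropic Gaussians in dimension $Kd_0$. Their second moments are $\rho^2$ and $\rho^2/N$. Choose $d_0$ so large that, with probability at least $1/2$, all $(N+1)T$ of their norms are within $5\%$ of $\rho$ and $\rho/\sqrt N$, respectively.

On this event, the query points of round $t$ satisfy
$$w_r\in\begin{cases}[0.95,1.05]\,\rho/\sqrt N,&r<t-\tau,\\ [0.95,1.05]\,\rho,&t-\tau\le r<t,\\ \{0\},&r>t.\end{cases}\tag{12}$$
At the global iterate $\theta_t$, the first range applies to all $r<t$, and all other entries vanish.

Set $\delta=\rho/5$ and
$$\chi_{b,n}=\min\{\delta,\ (w_{b,n}-3\rho/4)_+\}.\tag{13}$$
Since $1.05/\sqrt2<3/4$, we have $\chi=0$ at every global iterate. At query points of rounds $t\ge\tau$, at least $\tau$ entries of $\chi$ equal $\delta$. Apply Lemma A.1 with
$$\psi=\big((\epsilon-\|\chi\|)_+,0,\dots,0\big),\qquad \epsilon^2=\tau\delta^2=\gamma^2\kappa s^2/25.$$
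This completes (i).

**Step 7: proof of (ii).** For $m\ge1$, define
$$(\mathcal K_m\chi)_r=\frac1{10}\sum_{j=1}^m\frac{\chi_{r-j}-\chi_{r+j}}j,\qquad h_m=\frac1{10}\sum_{j=1}^m\frac1j\asymp\log(2m).$$
Suppose that $\chi=(\chi_r)_{r\in\mathbb Z}$ depends on $(u,y)$ and is 1-Lipschitz for the $\ell_2$ distance. For $\delta>0$, set
$$\psi_b=\Big(\delta h_m-\max_{0\le r<T:\ b_r=b}|(\mathcal K_m\chi)_r|\Big)_+,\tag{14}$$
where an empty maximum is zero. The index sets for different $b$ are disjoint, so Lemma B.5 shows that $\psi$ is 1-Lipschitz. Moreover, $\psi_{b_t}=0$ wherever
$$\chi_{t-j}=\delta\quad\text{and}\quad\chi_{t+j}=0\qquad(1\le j\le m).\tag{15}$$
We apply Lemma A.1 with three choices of $\chi$.

*The term $\beta^2s^2\log^2(2\tau)$.* Use the problem of Step 6 and $m=\tau$. Index the entries (13) by rounds, and set $\chi_r=0$ outside $[0,T)$. By (12), condition (15) holds at the query points of rounds $t\ge\tau$. At global iterates $\chi=0$, so
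$$\|\psi\|^2=B\delta^2h_\tau^2\asymp\gamma^2s^2\log^2(2\tau).$$

*The terms $\beta^2v\log^2B$ and $\beta D\log^2B$.* Take $m=\lfloor B/4\rfloor$. Set $\chi_r=\delta$ for $r<0$ and $\chi_r=0$ for $r\ge T$. For $0\le r<T$, make one of the following choices.

- In the problem of Step 6, take $\delta=\rho/(2\sqrt N)$ and $\chi_r=\min\{\delta,w_r\}$.
- In the problem of Step 3, take $\delta=\gamma p/\sqrt B$ and $\chi_r=\min\{\delta,(y_{b_r}-k_r\delta)_+\}$, where $k_r$ counts the visits to $b_r$ before round $r$. The entries for one block vary on non-overlapping intervals of $y_b$, so $\chi$ is 1-Lipschitz.

In both cases, the query points of round $t$ have $\chi_r=\delta$ for $r<t$ and $\chi_r=0$ for $r>t$. The second case uses $\eta\ge1$. Thus (15) holds.

At $\theta_t$ we have $\chi_r=\delta\mathbf 1\{r<t\}$, so $\mathcal K_m\chi$ has at most $2m\le B/2$ nonzero entries. Hence $\|\psi(\theta_t)\|^2\ge B\delta^2h_m^2/2$. Multiplying by $L^2$ gives order $\beta^2v\log^2B$ in the first case and order $\beta^2p^2\log^2B\asymp\beta D\log^2B$ in the second. This proves (ii).

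**Step 8: proof of (iii).** Label the blocks by $\mathbb Z/B\mathbb Z$ so that $b_t=t\bmod B$. Use the problem and the value of $\delta$ from Step 5. With $\mathcal K_\tau$ acting on $\mathbb Z/B\mathbb Z$, set
$$\chi_b=\min\{\delta,|u_b|\},\qquad\psi_b=\big(\delta h_\tau-|(\mathcal K_\tau\chi)_b|\big)_+ .$$
By Lemma B.5, $\psi$ is 1-Lipschitz. Since $2\tau<B$, the residues $t-\tau,\dots,t+\tau$ are distinct. So (11) implies (15) with $m=\tau$, and $\psi_{b_t}=0$ at the query points of rounds $t\ge\tau$.

At global iterates $u=0$, so $\|\psi\|^2=B\delta^2h_\tau^2\asymp\gamma^2\sigma_g^2\log^2(2\tau)$. Lemma A.1 completes the proof. ∎

## Appendix B. Supporting Lemmas

**Lemma B.1 (Dyadic decomposition).** *Suppose that no block occurs more than $\nu_j$ times in any $2^j$ consecutive rounds. Let $O_j$ be the set of odd multiples of $2^j$ in $[0,T)$. For any vectors $e_0,\dots,e_{T-1}$ and any integer $n\ge0$,*
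$$\Big(\sum_t\|P_te_t\|^2\Big)^{1/2}\le\Big(\nu_n\sum_{t:\,2^n\mid t}\|e_t\|^2\Big)^{1/2}+\sum_{j<n}\Big(\nu_j\sum_{t\in O_j}\|e_t-e_{t-2^j}\|^2\Big)^{1/2}.$$

*Proof.* Let $\pi_j(t)=2^j\lfloor t/2^j\rfloor$, and write
$$e_t=e_{\pi_n(t)}+\sum_{j<n}\big(e_{\pi_j(t)}-e_{\pi_{j+1}(t)}\big).$$
The $j$-th difference equals $e_{t'}-e_{t'-2^j}$ on each interval $[t',t'+2^j)$ with $t'\in O_j$, and it vanishes elsewhere. The first term is constant on dyadic intervals of length $2^n$. For a fixed vector $x$ and an interval $I$ of at most $2^j$ rounds, $\sum_{t\in I}\|P_tx\|^2\le\nu_j\|x\|^2$. The triangle inequality in $\ell_2$ finishes the proof. ∎

**Lemma B.2 (Staleness error).** *Inequality (9) holds for all three kinds of schedule.*

*Proof.* For an interval $I$, write $G_I=\sum_{r\in I}G_r$ and $G^i_I=\sum_{r\in I}G^i_r$. By (1) and smoothness,
$$\|e^i_t\|\le\beta\big(\|G_{[t-\tau,t)}\|+\alpha\|G^i_{[t-\tau,t)}\|\big).\tag{16}$$

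*Arbitrary and sweeping schedules.* For $I=[t',t)$, Algorithm 1 gives
$$\begin{aligned}\|e^i_t-e^i_{t'}\|&\le L\|\theta_t-\theta_{t'}\|+L\|\theta^i_t-\theta^i_{t'}\|\\&\le\beta\big(\|G_I\|+\|G_{I-\tau}\|+\alpha\|G^i_I\|+\alpha\|G^i_{I-\tau}\|\big).\end{aligned}\tag{17}$$
If $|I|\le2^j$, Cauchy–Schwarz within each block gives $\|\sum_{r\in I}H^i_r\|^2\le\nu_j\sum_{r\in I}\|H^i_r\|^2$. The noise terms are orthogonal in $L^2$. Hence any fixed family $\mathcal I$ of disjoint intervals of length at most $2^j$ satisfies
$$\Big(\frac B{TN}\sum_i\sum_{I\in\mathcal I}\mathbb E\|G^i_I\|^2\Big)^{1/2}\le\sqrt{\nu_j}\,V+s .$$
The corresponding bound for $G_I$ is $\sqrt{\nu_j}\,U+\sqrt v$.

Apply Lemma B.1 pathwise with $n=\lceil\log_2\tau\rceil$, and then take $L^2$ norms over the client and the randomness. At level $j<n$, the intervals $[t-2^j,t)$ with $t\in O_j$ are disjoint, and so are their shifts by $\tau$. By (17), this level contributes at most
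$$2\beta\big[\nu_j(U+\alpha V)+\sqrt{\nu_j}(\sqrt v+\alpha s)\big].$$
The windows $[t-\tau,t)$ with $2^n\mid t$ are also disjoint. By (16), the first term of Lemma B.1 obeys the same bound with $j=n$. Summing over $j$ proves (9).

*Uniform schedule.* Let $\mathcal H_t$ be the history before $b_t$ is drawn. The vector $e^i_t$ is $\mathcal H_t$-measurable, so
$$S^2=\frac1{TN}\sum_{t,i}\mathbb E\|e^i_t\|^2 .$$
Let $X_r=P_rX_r$ be $\mathcal H_{r+1}$-measurable, and put $m_r=\mathbb E[X_r\mid\mathcal H_r]$. Orthogonality of the blocks and Cauchy–Schwarz give
$$\|m_r\|^2=\sum_b\big\|\mathbb E[X_r\mathbf 1\{b_r=b\}\mid\mathcal H_r]\big\|^2\le\frac1B\,\mathbb E[\|X_r\|^2\mid\mathcal H_r].$$
The vectors $X_r-m_r$ are martingale differences. For a window $I$ of $\tau$ rounds it follows that
$$\Big(\mathbb E\Big\|\sum_{r\in I}X_r\Big\|^2\Big)^{1/2}\le(1+\sqrt\kappa)\Big(\sum_{r\in I}\mathbb E\|X_r\|^2\Big)^{1/2}.$$
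If every $m_r$ vanishes, the factor $1+\sqrt\kappa$ can be replaced by $1$. Apply this to $H_r,H^i_r,\zeta_r,\zeta^i_r$ in (16). Each round belongs to at most $\tau$ windows, so
$$S\le\beta\sqrt\kappa\,\big[(1+\sqrt\kappa)(U+\alpha V)+\sqrt v+\alpha s\big].$$
This implies (9). ∎

**Lemma B.3.** *For all three kinds of schedule,*
$$[\![P_t(\nabla f_i-\nabla f)(\theta_t)]\!]\le\sigma_g+2\beta\ell\,[\![G_t]\!].$$
*For sweeping and uniform schedules, also $\sqrt{\mathcal G}\le A+\beta\ell\,[\![G_t]\!]$.*

*Proof.* For an arbitrary schedule, drop the projection and use the convention of Section A.1. For the uniform schedule, both claims follow by averaging over $b_t$.

Now let $J$ be a sweep starting at $t_0$. Put $\Gamma_J=(\sum_{r\in J}\|G_r\|^2)^{1/2}$, and let $\phi$ be a $\Lambda$-Lipschitz map. The steps within $J$ are mutually orthogonal. Apply Lemma B.1 on $J$, with $\nu_j=1$, $n=\ell-1$ and $e_t=\phi(\theta_t)-\phi(\theta_{t_0})$. Since $\sum_{t\in J}\|P_t\phi(\theta_{t_0})\|^2=\|\phi(\theta_{t_0})\|^2$, we obtain
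$$\bigg|\Big(\sum_{t\in J}\|P_t\phi(\theta_t)\|^2\Big)^{1/2}-\|\phi(\theta_{t_0})\|\bigg|\le(\ell-1)\Lambda\gamma\Gamma_J .$$
For the first claim, take $\phi=\nabla f_i-\nabla f$ and $\Lambda=2L$. For the second, take $\phi=\nabla f$ and use $\|\nabla f(\theta_t)\|\le\|\nabla f(\theta_{t_0})\|+\beta\Gamma_J$ for $t\in J$. In both cases, conclude by taking $L^2$ norms over sweeps, clients and randomness. ∎

**Lemma B.4 (A consequence of [19]).** *Let $\Psi:\mathbb R^n\to\mathbb R^B$ be bounded and $\Lambda$-Lipschitz. There is a $\Lambda$-smooth function $q$ on $\mathbb R^n\times\mathbb R^B$ such that*
$$q(x,0)=0,\qquad \nabla q(x,0)=(0,\Psi(x)),\qquad q\ge-\frac{\sup\|\Psi\|^2}{2\Lambda}.$$

*Proof.* The extension theorem of [19] states the following. Let $E$ be a subset of a Hilbert space. Let a function $q_0$ and a vector field $Y$ on $E$ satisfy, for all $a,a'\in E$,
$$q_0(a')\le q_0(a)+\tfrac12\langle Y(a)+Y(a'),a'-a\rangle+\tfrac\Lambda4\|a-a'\|^2-\tfrac1{4\Lambda}\|Y(a)-Y(a')\|^2 .$$
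Define
$$\Phi(w)=\inf_{a\in E}\Big\{q_0(a)+\langle Y(a),w-a\rangle+\tfrac\Lambda2\|w-a\|^2\Big\}+\tfrac\Lambda2\|w\|^2 .$$
Then $q=\operatorname{conv}(\Phi)-\frac\Lambda2\|\cdot\|^2$ is $\Lambda$-smooth, with $q=q_0$ and $\nabla q=Y$ on $E$. Here $\operatorname{conv}$ denotes the convex envelope.

Take $E=\mathbb R^n\times\{0\}$, $q_0=0$ and $Y(x,0)=(0,\Psi(x))$. The inner product in the hypothesis vanishes, so the hypothesis is exactly the Lipschitz condition on $\Psi$. Finally,
$$\Phi(w)\ge\frac\Lambda2\|w\|^2-\frac{\sup\|\Psi\|^2}{2\Lambda}.$$
The right side is convex, so it also bounds $\operatorname{conv}(\Phi)$ from below. ∎

**Lemma B.5.** *The operator $\mathcal K_m$ has norm at most $1$ on $\ell_2(\mathbb Z)$ and on $\ell_2(\mathbb Z/B\mathbb Z)$.*

*Proof.* Its Fourier multiplier has modulus $\frac15|\sum_{j\le m}\sin(jx)/j|$. By symmetry it suffices to consider $0<x\le\pi$. The terms with $j\le1/x$ contribute at most $1$ to the absolute value of the sum. By summation by parts, the remaining terms contribute at most $x/\sin(x/2)\le\pi$. Since $1+\pi<5$, the claim follows. ∎
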